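# Activated Backstepping for Strict-Feedback Outputs of Any Order: Near-Maximal Safe Sets Without Finite Escape of the Output

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper extends activated backstepping, which constructs control barrier functions (CBFs) for outputs of relative degree two, to outputs with strict-feedback dynamics of any order. This class includes every vector relative degree. We assume unconstrained inputs and a regular constraint boundary. For any $\delta>0$, we give an explicit smooth CBF whose safe set contains all states where the constraint function is at least $\delta$, however large the output derivatives are. Nevertheless, every controller that enforces the barrier inequality with a positive margin prevents finite escape of the output coordinates, and keeps them bounded if the output constraint is bounded. We prove that these safe sets exhaust the states that any valid CBF can certify, when the output Jacobian has full rank. For integrator chains with bounded output constraints and bounded initial states, the input has the smallest possible order in $\delta$. A variant of the construction covers a kinematic bicycle at all speeds, including standstill.

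## I. INTRODUCTION

A safety filter for an automated vehicle should accept as many initial states as possible, and the resulting motion should exist for all time. Control barrier functions (CBFs) [1] are a standard way to design such filters, but the two goals compete. A compact safe set rules out divergence but limits the admissible velocities. An unbounded safe set allows filtered trajectories to diverge [2], [3].

Several methods build barriers for constraints of high relative degree. *High-order CBFs* [4], [5] differentiate the constraint and may lose feasibility where its gradient vanishes. *Backstepping* [6], [7] gives valid CBFs, also for mixed relative degree [6], but its safe sets restrict the output derivatives. So do the recent funnel-based CBFs of [8]. *Rectified CBFs* [9] use an activation function to penalize only unsafe motion. They treat high relative degree and mixed relative degree up to two separately, and [9] leaves their unification open. *Activated backstepping*, suggested in [9, Ex. 4] and established by Gacsi, Cohen, and Molnar [10], gives valid CBFs with unbounded safe sets for relative degree two. It does not bound trajectories, and it does not quantify how much of the constraint set is lost. *Barrier Lyapunov functions* [11] do bound trajectories, but they are singular on the constraint boundary.

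Our main contribution is a single smooth CBF that meets both goals. For unconstrained inputs and regular constraints, it improves [10, Thm. 2] in three ways.

1. It is valid for strict-feedback output dynamics of any order, including mixed relative degrees (Theorem 2).
2. Its safe set misses only an arbitrarily thin layer of the constraint set, uniformly in the output derivatives (Theorem 2). If the output Jacobian has full rank, no valid CBF certifies a state that our construction cannot (Theorem 3).
3. Its barrier inequality, with a positive margin, excludes finite escape of the output coordinates for every desired controller (Corollary 1).

For chains of $r$ integrators with a bounded output constraint, we also show that a layer of width $\delta$ costs inputs of order $\delta^{1-r}$ from bounded initial states, and that this order is optimal (Theorem 4). Finally, we remove the assumption of nonzero speed from the vehicle example of [10].

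## II. BACKGROUND

### A. Control Barrier Functions

Throughout, smooth means $C^\infty$ and gradients are row vectors. Consider

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

with smooth $f$ and $g$. A $C^1$ function $h$ on an open set $\mathcal E\subset\mathbb R^n$ defines the *safe set*

$$\mathcal S=\{x\in\mathcal E: h(x)\ge0\}, \tag{2}$$

which we require to be closed in $\mathbb R^n$. Write $\dot h(x,u)=L_fh(x)+L_gh(x)u$. Let $\mathcal K^{\rm e}$ be the set of continuous, strictly increasing functions $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$.

**Definition 1** ([1], [12]). The function $h$ is a *CBF* on $\mathcal S$ if, for some $\alpha\in\mathcal K^{\rm e}$,

$$\sup_u\dot h(x,u)>-\alpha(h(x)),\qquad\forall x\in\mathcal E. \tag{3}$$

We will prove the stronger inequality

$$\sup_u\dot h(x,u)>-\alpha(h-\ell), \tag{4}$$

where the function $\ell\ge0$ is called a *margin*. It makes the condition

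$$\dot h(x,u)\ge-\alpha(h-\ell) \tag{5}$$

feasible. Given a desired controller $k_{\rm d}$, the *safety filter* is

$$k(x)=\operatorname*{argmin}_u\|u-k_{\rm d}(x)\|^2\quad\text{s.t. (5)}. \tag{6}$$

Under (4), this filter is locally Lipschitz whenever $\nabla h$, $\alpha$, $\ell$, and $k_{\rm d}$ are; cf. [12]. Indeed, it equals $k_{\rm d}$ near points where $L_gh=0$, and elsewhere it is a projection onto a half-space.

Smooth controllers are obtained from the half-Sontag formula [13]. For a fixed $\sigma>0$, it reads

$$u=\lambda\big(a,\|L_gh\|^2\big)L_gh^\top,\qquad \lambda(a,b)=\frac{-a+\sqrt{a^2+\sigma b^2}}{2b}, \tag{7}$$

where $a=L_fh+\alpha(h-\ell)$ and $\lambda(a,0)=0$. The function $\lambda$ is smooth where $a>0$ or $b>0$, and there $a+b\lambda=(a+\sqrt{a^2+\sigma b^2})/2>0$. Hence, under (4), controller (7) satisfies (5) strictly, and it is smooth if $h$, $\alpha$, and $\ell$ are.

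### B. Safety Constraints with High Relative Degree

A smooth output $y:\mathbb R^n\to\mathbb R^p$ and a smooth function $\psi:\mathbb R^p\to\mathbb R$ define the *output constraint* and the *constraint set*:

$$\Omega=\{y\in\mathbb R^p:\psi(y)\ge0\},\qquad \mathcal C=\{x:y(x)\in\Omega\}. \tag{8}$$

We assume that the output dynamics have the strict-feedback form of [6]. A bar collects blocks, as in $\bar z_k=(z_0,\dots,z_k)$.

**Assumption 1.** On an open set $\mathcal E\supset\mathcal C$ there are smooth functions $z_0=y,z_1,\dots,z_{r-1}$, with $r\ge2$ and $z_k(x)\in\mathbb R^{p_k}$, such that along (1)

$$\dot z_k=F_k(\bar z_k)+G_k(\bar z_k)z_{k+1}+B_k(\bar z_k)w_k,\qquad 0\le k\le r-1. \tag{9}$$

The functions $F_k,G_k,B_k$ are smooth, $G_{r-1}$ is absent, and each $[G_k\ B_k]$ has full row rank everywhere. Moreover, $\bar w_{r-1}=c(x)+D(x)u$, where $c$ and $D$ are smooth and $D$ has full row rank on $\mathcal E$. Some blocks $w_k$ may be empty.

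We call $z=\bar z_{r-1}$ the *output coordinates*. Assumption 1 holds whenever $y$ has a vector relative degree $(r_1,\dots,r_p)$ on $\mathcal E$ with $r=\max_i r_i\ge2$. In that case $z_k$ collects $L_f^ky_i$ for $r_i>k$, and $w_k$ collects $y_i^{(r_i)}$ for $r_i=k+1$. Then $F_k=0$, the matrix $[G_k\ B_k]$ is a permutation, and $D$ is the decoupling matrix with reordered rows.

As in [7], [10], the constraint boundary is regular.

**Assumption 2.** There is an open set $\mathcal Y\supset\Omega$ on which

$$\nabla\psi(y)=0\implies\psi(y)>0. \tag{10}$$

We shrink $\mathcal E$ so that $y(\mathcal E)\subset\mathcal Y$, and put $\mathcal Z_k=\mathcal Y\times\mathbb R^{p_1}\times\dots\times\mathbb R^{p_k}$. For a smooth function $\phi$ on $\mathcal Z_k$, define

$$\dot\phi(\bar z_k,z_{k+1},\bar w_k)=\sum_{j=0}^k\frac{\partial\phi}{\partial z_j}\big(F_j+G_jz_{j+1}+B_jw_j\big). \tag{11}$$

This expression is affine in the *virtual input* $(z_{k+1},\bar w_k)$.

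The result that we improve is the following.

**Theorem 1** ([10, Thm. 2]). *Suppose that $L_gy=0$, $\operatorname{rank}L_gL_fy=p$, and (10) hold on an open set containing the safe set of (12) below. Let $\kappa$ be smooth with $\nabla\psi\,\kappa>-\alpha(\psi)$ there. Let $\Theta=\max\{\gamma,0\}$, where $\gamma\in\mathcal K^{\rm e}$ is sufficiently differentiable and $\gamma'$ vanishes exactly at zero. Then*

$$\psi(y)-\Theta\big(-\nabla\psi(y)(\dot y-\kappa(y))\big) \tag{12}$$

*is a CBF whose safe set lies in $\mathcal C$.*

This theorem does not imply that filtered solutions exist for all time. For example, take $\ddot y=u\in\mathbb R^2$, $\psi=y_1$, and $\kappa=(1,0)$. Then (12) does not involve $\dot y_2$, so the desired input $u_2=\dot y_2^2$ passes through the filter and causes finite escape.

## III. CONFINING ACTIVATED BACKSTEPPING

We propagate two functions through (9). An activated barrier $\psi_k$ determines the safe set, and a sum of squared backstepping errors $V_k$ measures the size of the state. We merge them so that $V_k$ changes the positive values of the barrier but never its sign.

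Let $\zeta(a)=e^{-1/a}$ for $a>0$ and $\zeta(a)=0$ for $a\le0$. Define the smooth function

$$\Phi(a,V)=\frac{a}{1+a\ln\big(1+V\zeta(a)\big)},\qquad a\in\mathbb R,\quad V\ge0. \tag{13}$$

It has the sign of $a$, it satisfies $\Phi(a,0)=a$, and

$$e^{1/\Phi(a,V)}=e^{1/a}+V\qquad\text{for }a>0. \tag{14}$$

Writing partial derivatives as subscripts, we therefore have

$$\begin{aligned}&\Phi_a>0,\quad\Phi_V<0&&\text{if }a>0,\\&\Phi=a,\quad\Phi_a=1,\quad\Phi_V=0&&\text{if }a\le0.\end{aligned} \tag{15}$$

The right side of (14), a reciprocal barrier plus squared errors, is borrowed from barrier Lyapunov backstepping [11]. Formula (13) continues it smoothly across the boundary. Given barrier and Lyapunov functions have also been merged for the purpose of stabilization in [14], [15].

The construction has the following parameters.

- A smooth $\alpha\in\mathcal K^{\rm e}$ and a number $\mu\ge0$.
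- A smooth *activation* $\Theta$ with $\Theta=0$ on $(-\infty,0]$ and $\Theta'>0$ on $(0,\infty)$. We put $\delta=(r-1)\sup\Theta$. Positive multiples of $\zeta$ realize every $\delta>0$.
- The functions $\psi_0=\psi$, $V_0=\|y\|^2$, and $h_0=\Phi(\psi_0,V_0)$. If $\Omega$ is bounded, $V_0=0$ is also allowed.
- A smooth margin $\ell:\mathcal Y\to[0,\infty)$ such that $\nabla h_0=0$ implies $h_0>\ell$.

A positive margin always exists, namely

$$\ell=\varepsilon\sqrt{h_0^2+\|\nabla h_0\|^2},\qquad0<\varepsilon<1. \tag{16}$$

Indeed, (10) and (15) give $\nabla h_0=\nabla\psi\ne0$ wherever $h_0\le0$.

For $k=0,\dots,r-2$, choose a smooth *virtual controller* $(\kappa_k,\omega_k)$ on $\mathcal Z_k$ such that

$$\dot h_k(\bar z_k,\kappa_k,\omega_k)>-\alpha(h_k-\ell), \tag{17}$$

and define on $\mathcal Z_{k+1}$

$$\begin{aligned}
e_k&=z_{k+1}-\kappa_k(\bar z_k),\\
s_k&=\frac{\partial\psi_k}{\partial z_k}G_ke_k+\mu\Big\|\frac{\partial\psi_k}{\partial z_k}B_k\Big\|^2,\\
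\psi_{k+1}&=\psi_k-\Theta(-s_k),\\
V_{k+1}&=V_k+\|e_k\|^2,\\
h_{k+1}&=\Phi(\psi_{k+1},V_{k+1}).
\end{aligned} \tag{18}$$

The virtual controller is designed for $h_k$, whereas the switching function $s_k$ uses the gradient of $\psi_k$. The term with $\mu$ turns the activation off where a direct input acts strongly enough. The *confining activated backstepping CBF* is

$$h(x)=h_{r-1}(z(x)),\qquad x\in\mathcal E. \tag{19}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. At every step, (17) has a smooth solution, and (7) provides one. For every choice of these solutions, $h$ in (19) has the following properties.*

*(i) It is smooth and satisfies (4) on $\mathcal E$. In particular, it is a CBF.*

*(ii) Its safe set satisfies*

$$\{x:\psi(y(x))\ge\delta\}\cup\{x\in\mathcal C:s_0\ge0\}\subset\mathcal S\subset\mathcal C. \tag{20}$$

*(iii) For every $c>0$, the set $\{z\in\mathcal Z_{r-1}:h_{r-1}(z)\ge c\}$ is compact.*

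*Proof.* We show by induction that $h_k$ is smooth and that

$$\sup_{z_{k+1},\,\bar w_k}\dot h_k>-\alpha(h_k-\ell)\qquad\text{on }\mathcal Z_k. \tag{21}$$

Once (21) holds, applying (7) to the virtual input solves (17), and all functions in (18) are smooth.

Let $k=0$. If $\nabla h_0\ne0$, the supremum is infinite because $[G_0\ B_0]$ has full row rank. Otherwise $h_0>\ell$, so $\dot h_0=0>-\alpha(h_0-\ell)$.

Now assume (21) for $k$, and fix a point of $\mathcal Z_{k+1}$. Put

$$b=\frac{\partial\psi_k}{\partial z_k}G_k,\qquad d=\frac{\partial\psi_k}{\partial z_k}B_k.$$

Both depend only on $\bar z_k$. Hence

$$\pi:=\frac{\partial h_{k+1}}{\partial z_{k+1}}=\Phi_a\Theta'(-s_k)\,b+2\Phi_V\,e_k^\top, \tag{22}$$

where the derivatives of $\Phi$ are evaluated at $(\psi_{k+1},V_{k+1})$. The coefficient of $(z_{k+2},w_{k+1})$ in $\dot h_{k+1}$ is $\pi[G_{k+1}\ B_{k+1}]$. If $\pi\ne0$, this coefficient is nonzero and the supremum is infinite.

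Suppose that $\pi=0$. Multiplying (22) by $e_k$ gives

$$0=\Phi_a\Theta'(-s_k)\,be_k+2\Phi_V\|e_k\|^2. \tag{23}$$

If $s_k<0$, then $be_k\le s_k<0$. The first term of (23) would then be negative and the second nonpositive, which is impossible. Thus $s_k\ge0$, and consequently

$$\Theta(-s_k)=\Theta'(-s_k)=0,\qquad\Phi_V\|e_k\|^2=0. \tag{24}$$

In particular, $\psi_{k+1}$ and $\psi_k$ have the same value and gradient at our point. There are two cases.

*Case $\psi_k>0$.* Here $\Phi_V<0$, so $e_k=0$ by (24). Then $V_{k+1}$ and $V_k$ have the same value and gradient, and so do $h_{k+1}$ and $h_k$. Since $z_{k+1}=\kappa_k$, the choice $\bar w_k=\omega_k$ gives

$$\dot h_{k+1}=\dot h_k(\bar z_k,\kappa_k,\omega_k)>-\alpha(h_{k+1}-\ell).$$

*Case $\psi_k\le0$.* By (15), the functions $h_{k+1}$, $\psi_{k+1}$, $\psi_k$, and $h_k$ all have the same value and gradient. Choose $\bar w_k=\omega_k+(0,\dots,0,\mu d^\top)$. Then (11) gives

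$$\dot h_{k+1}=\dot h_k(\bar z_k,\kappa_k,\omega_k)+be_k+\mu\|d\|^2.$$

The last two terms sum to $s_k\ge0$, so (17) again gives $\dot h_{k+1}>-\alpha(h_{k+1}-\ell)$.

This completes the induction. For $k=r-1$, the virtual input is $\bar w_{r-1}=c(x)+D(x)u$, which takes every value as $u$ varies. Thus (4) holds on $\mathcal E$.

Next, $h$ has the sign of $\psi_{r-1}$, and $\psi-\delta\le\psi_{r-1}\le\psi$. Therefore $\{\psi\ge\delta\}\subset\mathcal S\subset\mathcal C$. Since $\mathcal C\subset\mathcal E$ is closed in $\mathbb R^n$, so is $\mathcal S$, which proves (i).

If $s_k\ge0$, then $\partial\psi_{k+1}/\partial z_{k+1}=\Theta'(-s_k)b=0$, and hence $s_{k+1}=0$. Thus $s_0\ge0$ turns off every activation and gives $\psi_{r-1}=\psi$. This proves (ii).

Finally, let $h_{r-1}(z)\ge c>0$. Then $z_0\in\Omega$, and (14) gives

$$V_0(z_0)+\sum_{k=0}^{r-2}\|e_k\|^2\le e^{1/c}. \tag{25}$$

Hence $z_0$ lies in a compact subset of $\Omega\subset\mathcal Y$. If $\bar z_k$ lies in a compact subset of $\mathcal Z_k$, then $z_{k+1}=\kappa_k(\bar z_k)+e_k$ is bounded. By induction, the set in (iii) is a closed subset of a compact subset of $\mathcal Z_{r-1}$. ∎

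Property (iii) turns the scalar inequality (5) into a bound on all output coordinates.

**Corollary 1.** *Consider $h$ in (19). Let a locally Lipschitz controller on a neighborhood of $\mathcal S$ satisfy (5) on $\mathcal S$, for some locally Lipschitz $\alpha\in\mathcal K^{\rm e}$ and some continuous $\ell(y)>0$. Let $x:[0,T)\to\mathbb R^n$ be a maximal solution with $x(0)\in\mathcal S$. Then:*

*(a) The solution stays in $\mathcal S$, and $z(x(t))$ is bounded on every bounded subset of $[0,T)$.*

*(b) If $\Omega$ is bounded, then $z(x(t))$ is bounded on $[0,T)$.*

*(c) If every subset of $\mathcal C$ on which $z$ is bounded is itself bounded, then $T=\infty$. If $\Omega$ is also bounded, the state and the input are bounded.*

*Proof.* Where $h=0$, condition (5) gives $\dot h\ge-\alpha(-\ell)>0$. Hence $h(x(t))>0$ on some interval $(0,t_1]$. While the solution is in $\mathcal S$, we have $\dot h\ge-\alpha(h)$. By comparison, $h(x(t))$ is bounded below for $t\ge t_1$ by the solution of $\dot\beta=-\alpha(\beta)$ with $\beta(t_1)=h(x(t_1))$. This solution is positive for all time, so (a) follows from Theorem 2(iii).

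If $\Omega$ is bounded, let $\ell_0=\min_\Omega\ell>0$. Then $\dot h\ge-\alpha(h-\ell_0)$, which gives

$$h(x(t))\ge\min\{h(x(t_1)),\ell_0\},\qquad t\ge t_1. \tag{26}$$

This proves (b). A bounded solution in the closed set $\mathcal S$ exists for all time and has a bounded input, so (a) and (b) imply (c). ∎

The hypothesis in (c) holds when $z$ is a global change of coordinates. In general, (a) shows that finite escape can occur only in the internal dynamics.

We next show that these safe sets exhaust what is possible. Define

$$\mathcal M=\{x:\psi>0\}\cup\Big\{x:\psi=0,\ \sup_u\dot\psi(x,u)>0\Big\}, \tag{27}$$

where $\psi$ stands for $\psi(y(x))$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\partial y/\partial x$ have rank $p$ on $\mathcal C$.*

*(a) If the safe set of any CBF lies in $\mathcal C$, then it lies in $\mathcal M$.*

*(b) Let $K\subset\mathcal M$ have compact image under $(z_0,z_1)$. Then the parameters of (19) can be chosen so that $K\subset\mathcal S$.*

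*Thus the union of the safe sets of (19) is $\mathcal M$, which is also the union of all CBF safe sets contained in $\mathcal C$.*

*Proof.* (a) Let $\tilde h$ be such a CBF, and let $\tilde h(x)\ge0$ and $\psi(y(x))=0$. The gradient $q$ of $\psi\circ y$ at $x$ is nonzero. Therefore $x$ is not interior to $\mathcal C$, and $\tilde h(x)=0$.

By (3), some $v=f(x)+g(x)u$ satisfies $\nabla\tilde h(x)v>0$. For every $v'$ near $v$, it follows that $x+tv'\in\mathcal C$ for small $t>0$, so $qv'\ge0$. Since $q\ne0$, this forces $qv>0$. Hence $x\in\mathcal M$.

(b) Let $\hat K$ be the image of $K$, and consider the compact sets

$$K_0=\hat K\cap\{\psi=0\},\qquad K_1=K_0\cap\{\nabla\psi B_0=0\}.$$

On $K_1$, the derivative $\dot\psi=\nabla\psi(F_0+G_0z_1)$ does not depend on the input. It is positive by (27), so it is at least some $c>0$ there.

Use the margin (16). With the pseudoinverse of $[G_0\ B_0]$, choose the first virtual controller so that

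$$F_0+G_0\kappa_0+B_0\omega_0=v:=\lambda\big(\alpha(h_0-\ell),\|\nabla h_0\|^2\big)\nabla h_0^\top .$$

This is (7) for the system $\dot y=v$, so (17) holds. Where $\psi=0$, we have

$$\nabla\psi\,v=\tfrac12\Big(-a+\sqrt{a^2+\sigma\|\nabla\psi\|^4}\Big),\qquad a=\alpha(-\varepsilon\|\nabla\psi\|).$$

Fix $\varepsilon$ and $\sigma$ so small that $\nabla\psi\,v<c$ on $K_0$. Then $s_0=\dot\psi-\nabla\psi\,v>0$ on $K_1$, for every $\mu$.

Consequently, the compact set $K_0\cap\{\nabla\psi G_0e_0\le0\}$ is disjoint from $K_1$, and $\|\nabla\psi B_0\|$ has a positive lower bound on it. A large $\mu$ therefore gives $s_0>0$ on all of $K_0$.

It follows that $\psi$ has a positive lower bound on the compact set $\hat K\cap\{s_0\le0\}$. Since $s_0$ does not depend on $\Theta$, we may now choose $\Theta$ with $\delta$ below this bound. Then (20) gives $K\subset\mathcal S$. ∎

The set $\mathcal M$ is dense in $\mathcal C$, and safe sets are closed. Hence no single CBF attains $\mathcal M$ unless $\mathcal M=\mathcal C$.

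**Remark 1.** In the setting of Theorem 1, take $z_1=\dot y$, $V_0=0$, $\ell=0$, and $\kappa_0=\kappa$. Then $\psi_1$ is the function (12), and

$$h=\Phi\big(\psi_1,\|\dot y-\kappa\|^2\big)$$

has exactly the same safe set. The proof of (21) still applies, because it is pointwise, does not use the growth of $V_0$, and needs only a $C^1$ activation in the last step. For bounded $\Omega\subset\mathcal Y$, every CBF of [10] can therefore be given property (iii) without losing a safe state.

### A. Illustrative Example

Consider a chain of integrators:

$$y^{(r)}=u,\qquad y\in\mathbb R^p,\quad x=(y,\dot y,\dots,y^{(r-1)}). \tag{28}$$

For $r=2$ and $\psi=1-\|y\|^2$, we may take $V_0=0$, $\alpha(a)=a$, a constant $\ell\in(0,1)$, and $\kappa_0=-y$. This gives

$$h=\Phi\Big(1-\|y\|^2-\delta\,\zeta\big(2y^\top(\dot y+y)\big),\ \|\dot y+y\|^2\Big).$$

Every state with $\|y\|^2\le1-\delta$ is safe, whatever its velocity. For any locally Lipschitz desired controller, all solutions of the filtered system that start in $\mathcal S$ are bounded.

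A thinner layer requires larger inputs. The next theorem determines this cost up to constants, for all $r$ and all bounded regular constraints. For $R>0$, let

$$K_\delta=\{x:\psi(y)\ge\delta,\ \|y^{(j)}\|\le R\text{ for }1\le j\le r-1\}.$$

**Theorem 4.** *Consider (28) with $r\ge2$. Let Assumption 2 hold with $\Omega$ nonempty and bounded. Let $k_{\rm d}$ be locally Lipschitz with $\|k_{\rm d}(x)\|\le R(1+\|x\|)$. There are constants $c,C,\delta_0>0$ such that the following holds for all $0<\delta\le\delta_0$.*

*(a) Applying (19) to a rescaled and saturated constraint gives a CBF with $\{\psi\ge\delta\}\subset\mathcal S\subset\mathcal C$ and a filter (6) that equals $k_{\rm d}$ on $K_\delta$. Every filtered solution from $K_\delta$ satisfies*

$$\|y^{(j)}(t)\|\le C\delta^{1-j},\qquad t\ge0,\quad1\le j\le r. \tag{29}$$

*(b) From some state in $K_\delta$, every input that keeps $y(t)\in\Omega$ for all $t\ge0$ yields $\sup_t\|y^{(j)}(t)\|\ge c\,\delta^{1-j}$ for $1\le j\le r$.*

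*Proof.* (a) Let $\delta\le1$. In the variables

$$\tilde t=t/\delta,\qquad z_j=\delta^{j-1}y^{(j)},\qquad\tilde u=\delta^{r-1}u,$$

the system is again (28). Following the saturation idea of [16], fix a smooth nondecreasing function $\chi$ that satisfies $\chi(a)=a$ for $a\le1$ and is constant for $a\ge2$. Put

$$\tilde\psi(z_0)=\chi\big(\psi(\delta z_0)/\delta\big).$$

Let $J$ denote the *jet* of $\tilde\psi$ at $z_0$, that is, the list of its derivatives of orders $0,\dots,r$. On $\Omega/\delta$, this jet is bounded uniformly in $\delta$, because the derivative of order $i\ge1$ of $\psi(\delta z_0)/\delta$ carries the factor $\delta^{i-1}$. On the same set, $\tilde\psi\ge0$ and

$$\tilde\psi+\|\nabla\tilde\psi\|\ge\min\Big\{1,\ \min_\Omega\big(\psi+\|\nabla\psi\|\big)\Big\}>0.$$

Hence $J$ lies in a compact set $\mathcal J$ that does not depend on $\delta$. This set is contained in the open set $\mathcal O$ of jets with positive value or nonzero gradient.

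Apply (18) to $\tilde\psi$ with $V_0=0$, $\alpha(a)=a$, $\Theta=\zeta/(2r-2)$, and the margin (16) with $\varepsilon=1/2$. Use (7) with $\sigma=1$ at every step, and let $\tilde u_*$ be the controller (7) at the last level. Theorem 2 gives $\{\psi\ge\delta\}\subset\mathcal S\subset\mathcal C$.

Each step differentiates the previous functions once and composes the results with fixed smooth functions. The arguments of $\lambda$ lie in its domain of smoothness for every $J\in\mathcal O$, since $J$ is the jet of a polynomial and the proof of (21) is local. By induction, $\kappa_k$, $V_k$, $h$, $\tilde u_*$, and the coefficients of $dh/d\tilde t$ are smooth functions of

$$(J,z_1,\dots,z_{r-1})\in\mathcal O\times\mathbb R^{p(r-1)},$$

and these functions do not depend on $\delta$. In addition, the scaled desired input $\tilde u_{\rm d}=\delta^{r-1}k_{\rm d}$ satisfies

$$\|\tilde u_{\rm d}\|\le R\Big(1+\max_\Omega\|y\|+\sum_{j=1}^{r-1}\|z_j\|\Big)\qquad\text{on }\mathcal C. \tag{30}$$

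On $K_\delta$, we have $\|z_j\|\le R$ for $j\ge1$ and $\psi_{r-1}\ge1/2$. By compactness, there are constants $c_1,C_1>0$, independent of $\delta$, such that

$$h\ge2c_1,\qquad \frac{dh}{d\tilde t}(z,\tilde u_{\rm d})\ge-C_1\qquad\text{on }K_\delta.$$

Decrease $c_1$ so that $c_1<\min_{\mathcal J}\ell$. In the filter, use the constant margin $c_1$ and the function

$$\tilde\alpha(a)=a+(C_1/c_1)\max\{a,0\}.$$

These changes relax (5) on a neighborhood of $\mathcal C$, so $\tilde u_*$ remains strictly feasible there. They also make $\tilde u_{\rm d}$ feasible on $K_\delta$. In the original variables, this is the filter (6) with $\tilde\alpha/\delta$ in place of $\alpha$.

By Corollary 1 and (26) with $t_1=0$, solutions from $K_\delta$ exist for all time and keep $h\ge c_1$. Repeat the argument after (25), with $J\in\mathcal J$ in place of $z_0$. It bounds $z_1,\dots,z_{r-1}$ independently of $\delta$. Thus $\tilde u_*$ is uniformly bounded, and so is $\tilde u_{\rm d}$ by (30). Optimality in (6) gives $\|\tilde u-\tilde u_{\rm d}\|\le\|\tilde u_*-\tilde u_{\rm d}\|$, so $\tilde u$ is uniformly bounded as well. Undoing the scaling yields (29).

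(b) Pick $y_*\in\partial\Omega$, and put $q=\|\nabla\psi(y_*)\|>0$ and $\nu=\nabla\psi(y_*)^\top/q$. Start from

$$y(0)=y_*+(2\delta/q)\nu,\qquad\dot y(0)=-R\nu,$$

with all remaining state components zero. Since $\psi(y(0))=2\delta+O(\delta^2)$, this state lies in $K_\delta$ for small $\delta$.

At time $t_*=4\delta/(qR)$, the unforced motion reaches $y_{\rm f}=y_*-(2\delta/q)\nu$. On the ball of radius $\delta/q$ around $y_{\rm f}$, we have $\psi\le-\delta+O(\delta^2)<0$. For any safe motion and $2\le j\le r$, Taylor's formula therefore gives

$$\frac{\delta}{q}\le\|y(t_*)-y_{\rm f}\|\le\frac{t_*^{\,j}}{j!}\sup_t\|y^{(j)}(t)\|.$$

This is the claimed bound for $j\ge2$. For $j=1$, use $\|\dot y(0)\|=R$. ∎

In particular, the speed stays bounded independently of $\delta$. The input order $\delta^{1-r}$ cannot be improved by any controller, whether or not it is based on a CBF.

## IV. APPLICATION TO SAFE VEHICLE CONTROL

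The vehicle in [10] is the kinematic bicycle

$$\dot\xi=v\cos\vartheta,\qquad\dot\eta=v\sin\vartheta,\qquad\dot\vartheta=\frac{v}{L}u_1,\qquad\dot v=u_2. \tag{31}$$

Its position $y=(\xi,\eta)$ must avoid a disk of radius $R_{\rm O}$, which we center at the origin. Let $\rho=\|y\|$ and $\psi=\rho^2-R_{\rm O}^2$.

The analysis in [10] assumes $v\ne0$, and this restriction is needed for (12). At $v=0$, that function equals $\psi-\Theta(\nabla\psi\,\kappa)$, which is independent of $\vartheta$ and negative at $\rho=R_{\rm O}$. If its safe set contains any standstill state, then by continuity it vanishes at some standstill position. With the heading orthogonal to $\nabla\psi$, its time derivative there is zero for every input, so (3) fails.

Assumption 1 also fails at $v=0$, but the function $\Phi$ can still be used. We add a heading-dependent term to the barrier, as was done for unicycles in [17]. Let $\varphi$ be the angle from $y$ to the heading. Then

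$$\dot\rho=v\cos\varphi,\qquad\dot\varphi=v\Big(\frac{u_1}{L}-\frac{\sin\varphi}{\rho}\Big).$$

For $\delta>0$ and $v_0>0$, define

$$\begin{gathered}
P(\varphi)=\sin\varphi+\tfrac14\sin2\varphi,\qquad V=(v-v_0)^2,\\
\psi_1=\rho-R_{\rm O}-\frac\delta5\big(2+P(\varphi)+\zeta(V)\big),\qquad h=\Phi(\psi_1,V).
\end{gathered} \tag{32}$$

**Proposition 1.** *Let $\alpha(a)=\alpha_{\rm c}a$ with $\alpha_{\rm c}>0$, and let $\ell=v_0/(6\alpha_{\rm c})$. Then $h$ in (32) satisfies (4) on $\mathcal E=\{\rho>0,\ h>-\ell\}$, and*

$$\{\rho\ge R_{\rm O}+\delta\}\subset\mathcal S\subset\mathcal C.$$

*Let a locally Lipschitz controller on $\mathcal E$ be $2\pi$-periodic in $\vartheta$ and satisfy (5) on $\mathcal S$. Then every solution from $\mathcal S$ exists and stays in $\mathcal S$ for all $t\ge0$.*

*Proof.* The inclusions follow from $0<2+P+\zeta<5$. By (15),

$$\frac{\partial h}{\partial v}=2(v-v_0)\Big(\Phi_V-\frac\delta5\Phi_a\zeta'(V)\Big)$$

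is nonzero whenever $v\ne v_0$. At $v=v_0$, the functions $h$ and $\psi_1$ have the same gradient, so the coefficient of $u_1$ in $\dot h$ is $-\delta v_0P'(\varphi)/(5L)$.

Hence $L_gh=0$ requires $v=v_0$ and $P'=\cos^2\varphi+\cos\varphi-\tfrac12=0$. This means $\cos\varphi=(\sqrt3-1)/2>1/3$. At such points of $\mathcal E$,

$$\dot h=v_0\cos\varphi>v_0/3=2\alpha_{\rm c}\ell>-\alpha(h-\ell),$$

which proves (4).

As in Corollary 1, solutions stay in $\mathcal S$, and after any positive initial time $h$ has a positive lower bound on bounded time intervals. By (14), the speed is bounded on these intervals, and hence so is the position. Periodicity of the controller then bounds the input and therefore $\vartheta$. Thus no solution escapes in finite time. ∎

## V. CONCLUSION

We extended activated backstepping to strict-feedback outputs of any order. The resulting CBFs have near-maximal safe sets, and their barrier inequality with a positive margin prevents finite escape of the output coordinates. For integrator chains with bounded output constraints, they attain the optimal order of control effort from bounded initial states. A variant covers the kinematic bicycle at standstill.

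The results assume unconstrained inputs, concern solutions that start in the safe set, and do not control internal dynamics. The constants in Theorem 4 are not optimized.
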